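# Minimax-Optimal Crowdsourcing of Unknown Experts with Arbitrary Costs and Task Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An employer who crowdsources expert work must divide a budget $B$ among $N$ workers of unknown quality, each with their own price and their own limit on the number of tasks they accept. Tran-Thanh, Stein, Rogers and Jennings modelled this problem as a *bounded multi-armed bandit* and proved an $O(B^{2/3})$ regret bound. Later techniques give square-root bounds in several cases, but these can be far from optimal for a given pool of workers. We determine the minimax regret for every budget, every cost vector and every vector of task limits, up to a universal factor and one unit of reward. Specifically, we define an explicit quantity $\Psi$, give an index algorithm with regret $O(\Psi)$, and prove that every algorithm has worst-case regret $\Omega(\Psi)-1$. The rate is at most of order $\sqrt{NB/c_{(2)}}$, where $c_{(2)}$ is the second lowest cost, and task limits can reduce it by a factor of nearly $N$.

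*Keywords:* Crowdsourcing, multi-armed bandits, budget limitation, task limits, minimax regret

## 1. Introduction

Online markets for expert labour bring together very different workers. One may charge many times as much as another, and one may offer a few hours while another offers a year. The employer sees prices and availability in advance, but can learn about quality only by paying for work.

Tran-Thanh *et al.* [14] captured this situation with the bounded multi-armed bandit (MAB). Their bounded ε-first algorithm explores uniformly and then solves a knapsack problem. Their main theorem bounds its regret by $O(B^{2/3})$.

That bound does not involve the task limits, although they clearly affect the difficulty of the problem. Misjudging a worker who accepts few tasks costs little. Similarly, if the budget buys almost all the work on offer, the employer need only decide what to leave out. We therefore ask for the smallest worst-case regret achievable with a *given* budget, costs and limits. Our contributions are the following:

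- We define an explicit function $\Psi$ of these parameters, and an algorithm, *bounded grace*, whose regret is $O(\Psi)$.
- We prove a matching lower bound. Thus the minimax regret $R^*$ satisfies $1+R^*=\Theta(\Psi)$. The constants are universal, and there is no condition on the number of workers or on the spread of their costs and limits.
- We derive closed forms for equal costs and arbitrary limits. We also show that unequal costs create a separate source of regret, which accumulates over cost scales.

Section 2 reviews related work and Section 3 sets out the model. Section 4 describes the algorithm, and Section 5 proves both bounds. Section 6 evaluates the rate on examples, and Section 7 concludes.

## 2. Related Work

### 2.1. Crowdsourcing

The closest work is [14], whose model we keep unchanged. It extends the budget-limited MAB, which has no task limits and admits regret logarithmic in $B$ on each fixed instance [13]. Rangi and Franceschetti [9] give a logarithmic bound for crowdsourcing with task limits. Such bounds depend on the gaps between workers, and they do not determine the worst-case regret.

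### 2.2. Multi-Armed Bandits

The standard MAB with $T$ rounds has minimax regret $\Theta(\sqrt{NT})$ for $T\ge N$ [1, 2]. The bounded MAB is a special case of bandits with knapsacks, for which Badanidiyuru *et al.* [3] obtain regret
$$\tilde O\big(\sqrt{N\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{N/B_0}\big).$$
Here $B_0$ is the smallest normalised resource budget, which in our setting is at most the smallest task limit. Their lower bound uses random resource consumption, so it does not apply to our model. Instance-dependent logarithmic bounds for bandits with knapsacks appear in [7]. Das *et al.* [6] study budgeted subset selection with a time horizon, which acts as a limit common to all arms.

For unit costs, sharper tools exist. Slivkins [12] proves $O(\sqrt{NT\log T})$ regret in an advertising model with per-arm budgets. The rotting bandit results of Seznec *et al.* [10] give $\tilde O(\sqrt{NB})$ for $B\ge N$, by treating an exhausted arm as one whose reward has dropped. Our result removes the logarithms, permits any costs, and improves the polynomial dependence on $N$ whenever the limits allow it.

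We use several known ideas. Comparing under-pulled with over-pulled arms follows [10, 12]. Bounding the expected shortfall of an index with a maximal inequality comes from MOSS [1]. Our exploration bonus decays as the inverse of the number of pulls, like that of Simchi-Levi *et al.* [11]. Our rank-dependent confidence levels resemble those of the Benjamini–Hochberg procedure and SLOPE [4, 5]. The change of measure in Lemma 8 is standard [2, 8].

## 3. Model Description

### 3.1. Bounded Multi-Armed Bandits

There are $N$ arms. A pull of arm $i$ costs $c_i>0$ and returns an independent reward from an unknown distribution on $[0,1]$ with mean $\mu_i$. Arm $i$ may be pulled at most $L_i$ times, and the total cost may not exceed $B$. The costs, limits and budget are known. As there is no deadline, we may assume that arms are pulled one at a time.

The regret $R^B(A)$ of an algorithm $A$ is OPT minus its expected total reward, where OPT is the best expected total reward when the means are known. The minimax regret is $R^*=\inf_A\sup R^B(A)$, with the supremum over reward distributions.

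We replace $L_i$ by $\min\{L_i,\lfloor B/c_i\rfloor\}$ and delete arms with $L_i=0$, which does not change the problem. Let $w_i=c_iL_i\le B$ be the *capacity* of arm $i$, and let $\rho_i=\mu_i/c_i$ be its *density*. We write $w(I)=\sum_{i\in I}w_i$ and number the arms so that $w_1\le\dots\le w_N$. We assume $\sum_iw_i>B$, since otherwise buying everything has zero regret.

Let $x^*$ be the fractional knapsack solution, which spends $B$ by filling capacities in order of decreasing density. Let $V=\sum_i\rho_ix_i^*$. At most one arm is partly filled, so
$$V-1\le \mathrm{OPT}\le V. \tag{1}$$

We regard all $L_i$ rewards of each arm as drawn in advance, and let $Y_i(n)$ be the sum of the first $n$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. A *dyadic* number is an integer power of 2.

### 3.2. Expert Crowdsourcing

In the crowdsourcing interpretation, arms are workers, pulls are tasks, and $w_i$ is the most that worker $i$ can be paid. We now define the difficulty of a given pool of workers.

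For a density *level* $t>0$, only the workers in $E(t)=\{i:c_it\le1\}$ can have density $t$ or more. Put
$$S(t)=\big(w(E(t))-B\big)^+,\qquad D(t)=\min\{B,S(t)\},\qquad u_i(t)=\min\{w_i,D(t)\}.$$
Thus $S(t)$ is the surplus capacity of these workers, and it is non-increasing in $t$. We call $t$ *ample* if $S(t)\ge B$, and *tight* if $0<S(t)<B$. Let $h_t(p)=1/p$ at ample levels and $h_t(p)=\ln(e/p)$ at all others. Define
$$F(t)=\max\Big\{\sum_{i\in E(t)}p_iu_i(t)\min\Big\{t,\sqrt{\frac{t\,h_t(p_i)}{w_i}}\Big\}\ :\ p_i\in[0,1],\ \sum_{i\in E(t)}p_iu_i(t)\le D(t)\Big\}, \tag{2}$$
where terms with $p_i=0$ are zero. Also define
$$H(t)=\int_0^t\min\{D(r),Q(t)\}\,dr,\qquad Q(t)=\sum_{i\in E(t)}w_ie^{-tw_i}.$$
Our measure of difficulty is
$$\Psi=\Gamma+\sup_tH(t),\qquad\text{where}\quad\Gamma=1+\sup_tF(t). \tag{3}$$

Informally, $p_i$ is the chance that worker $i$ is exceptional, and the inner minimum in (2) is the difference in density that can escape detection. Exceptional workers are unusually good at ample levels and unusually bad at tight ones. In $H$, the quantity $Q(t)$ is roughly the capacity of workers who would return only zeros even at density $t$. Worthless workers can hide among them, and paying these displaces useful work at every lower level.

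The function $F$ is non-decreasing on each interval where $E(t)$ is constant, and each summand in (2) is concave and non-decreasing in $p_i$. Hence $\Gamma$ is found by solving $N$ separable concave programs, one at each level $1/c_i$.

## 4. The Bounded Grace Algorithm

The algorithm ranks workers by reward per unit of pay, after forgiving an initial *grace amount* of that pay. We first set these amounts and then describe the allocation rule.

### 4.1. Grace Amounts

For a level $r$ with $S(r)>0$, let
$$M_i(r)=\sum_{j\in E(r),\,j\le i}u_j(r),\qquad \ell_i(r)=1+\ln\max\Big\{1,\frac{M_i(r)}{S(r)}\Big\},\qquad \sigma_i(r)=\sqrt{\frac{w_i\ell_i(r)}{r}}.$$
The grace amount of arm $i$ at level $t$ is
$$b_i(t)=\min\{B/\Gamma,\ s_i(t)\},\qquad s_i(t)=\min_{\substack{r<t/2\text{ dyadic}\\ S(r)>0}}4\,(r/t)^{1/4}\sigma_i(r). \tag{4}$$
The minimum exists because $S(r)>0$ for small $r$ and $r^{1/4}\sigma_i(r)\to\infty$ as $r\to0$. The function $t^{1/4}s_i(t)$ is non-increasing and left-continuous, and $s_i(t)\ge4\sqrt{w_i/t}$. Since $c_i\le\min\{w_i,1/t\}$ on $E(t)$, we have
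$$c_i\le b_i(t)\quad\text{whenever } i\in E(t)\text{ and }tB\ge\Gamma. \tag{5}$$

### 4.2. Index-Based Allocation

After $n$ pulls, arm $i$ *passes* at level $t$ if
$$i\in E(t)\quad\text{and}\quad nc_i\le b_i(t)+Y_i(n)/t.$$
Otherwise it *fails*. An arm that passes at some level also passes at all lower levels. Its *index* is the largest level at which it passes, or 0 if there is none.

> **Algorithm 1: Bounded Grace**
>
> 1. Among the arms that have not reached their limits, select one of largest index.
> 2. If its cost exceeds the remaining budget, stop.
> 3. Otherwise, pull it, update its index, and return to step 1.

## 5. Performance Analysis

We prove the upper bound in Section 5.1 and the matching lower bound in Section 5.2.

### 5.1. Regret Bound of Bounded Grace

**Theorem 1.** *There is a universal constant $C$ such that, for all budgets, costs, limits and reward distributions on $[0,1]$, the regret of bounded grace is at most $C\Psi$.*

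We use the following classical inequality (see, e.g., [8]).

**Theorem 2 (Ville's inequality).** *If $(Z_n)$ is a non-negative supermartingale with $Z_0=1$, then $P(\sup_nZ_n\ge e^a)\le e^{-a}$ for all $a\ge0$.*

Let $x_i$ be the total paid to arm $i$, except that the unspent budget is added to the last selected arm. Then $\sum_ix_i=B$ and $x_i\le w_i$, with strict inequality for that last arm. Let $Y_i$ be the total reward obtained from arm $i$. The under- and over-spending on arm $i$ are
$$a_i=(x_i^*-x_i)^+,\qquad o_i=(x_i-x_i^*)^+,$$
and they satisfy $\sum_ia_i=\sum_io_i\le B$.

Let $\theta$ be the smallest index with which an arm is selected, counting the final selection. If $\theta>0$, every selected arm passes at $\theta$ when it is selected. Hence $x$ vanishes outside $E(\theta)$, and
$$x_i\le c_i+b_i(\theta)+Y_i/\theta,\qquad \sum_{i\in E(r)}(w_i-x_i)=S(r)>0\quad(0<r\le\theta). \tag{6}$$

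Finally, put $\varphi(y)=\min\{y,\sqrt y\}$ and $\delta_i(t)=\min\{t,\sqrt{t\ell_i(t)/w_i}\}$. For $b>0$, let
$$G_i(b)=\max_{n:\ b<nc_i\le w_i}\Big(\rho_i-\frac{Y_i(n)}{nc_i-b}\Big)^+,$$
where an empty maximum is zero. Note that $G_i(b)$ is non-increasing in $b$. We need four lemmas.

**Lemma 3.** *Let $S(t)>0$, and let all sums range over $E(t)$.*

*(a) If $t$ is ample and $tB\ge\Gamma$, then $\sum_i\min\{\varphi(tw_i),tB/\Gamma\}\le F(t)$.*

*(b) If $t$ is tight, $0\le z_i\le w_i$ and $\sum_iz_i\le S(t)$, then $\sum_iz_i\delta_i(t)\le2F(t)$.*

*(c) If $0\le z_i\le u_i(t)$ and $\sum_iz_i\le B$, then $\sum_iz_i\delta_i(t)e^{-2\ell_i(t)}\le F(t)$.*

*(d) $t\min\{D(t),Q(t)\}\le1+2F(t)$.*

**Lemma 4.** *Let $S(t)>0$. Let $z_i\in[0,w_i]$ vanish outside $E(t)$ and have sum at least $B$. If $\gamma_i\ge0$ and $(t-\gamma_i)z_i\le3tb_i(t)$ for all $i$, then*
$$J:=\int_0^t\min\Big\{D(r),\sum_{i:\gamma_i\le r}z_i\Big\}\,dr\lesssim\Psi.$$

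**Lemma 5.** $\mathbb E\,G_i(b)\le\min\{\rho_i,4/b\}\exp\big(-\rho_ib^2/(4w_i)\big)$.

**Lemma 6.** $\mathbb E\sum_ia_i(\rho_i-\theta)^+\lesssim\Psi$.

**Proof of Lemma 3.** We omit the argument $t$. At an ample level, $u_i=w_i$, and substituting $z_i=p_iw_i$ gives
$$F=\max\Big\{\sum_i\varphi(tz_i):0\le z_i\le w_i,\ \sum_iz_i\le B\Big\}. \tag{7}$$
For (a), take $z_i=\min\{w_i,tB^2/\Gamma^2\}$. Every $z\in[0,tB^2/\Gamma^2]$ satisfies $\varphi(tz)\ge z\Gamma/B$. If $\sum_iz_i\ge B$, shrinking the $z_i$ to total $B$ would give $F\ge\Gamma$, contrary to (3). So $(z_i)$ is feasible in (7), and its value is the sum in (a).

At an ample level we also have $M_i\le B+S\le2S$, so $\ell_i\le2$. Thus $z_i\delta_i\le\sqrt2\,\varphi(tz_i)$ whenever $z_i\le w_i$, and (c) follows from (7).

Now let $t$ be tight, and let $I_0=\{i\in E(t):M_i<S\}$. One feasible choice in (2) is the indicator of $I_0$. For $k\in E(t)\setminus I_0$, another is $p_j=S/M_k$ for $j\le k$ and $p_j=0$ otherwise. Since $w_j\le w_k$ for $j\le k$, these choices give
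$$\sum_{i\in I_0}u_i\delta_i\le F,\qquad S\delta_k\le F\quad(k\notin I_0). \tag{8}$$
This proves (b). Bounding the first term below by $S$ and the others by an integral, we get
$$\sum_{k\notin I_0}u_k(S/M_k)^2\le S+\int_S^\infty(S/m)^2\,dm=2S. \tag{9}$$
As $e^{-2\ell_k}=e^{-2}(S/M_k)^2$ outside $I_0$, the sum in (c) is at most $3e^{-2}F\le F$.

For (d), we may assume $tD>1$. Then $w_ie^{-tw_i/2}\le\min\{w_i,1/t\}\le u_i$. Take $p_i=\beta e^{-tw_i/2}$, with $\beta\le1$ as large as feasibility allows. Then $\sum_ip_iu_i\ge\min\{D,Q\}$ and $h_t(p_i)\ge\ln(e/p_i)\ge tw_i/2$. Hence $F\ge t\min\{D,Q\}/\sqrt2$. □

**Proof of Lemma 4.** Let $q$ be the dyadic number in $[t/4,t/2)$, and write $\delta_i=\delta_i(q)$. If $qB<\Gamma$, then $J\le tB\le4\Gamma$, so assume $qB\ge\Gamma$. Since $s_i(t)\le4\sigma_i(q)$,
$$(t-\gamma_i)^+z_i\le48\min\{w_i\delta_i,\ qB/\Gamma\}. \tag{10}$$
If $q$ is ample, then $w_i\delta_i\le\sqrt2\,\varphi(qw_i)$, and Lemma 3(a) gives $J\le\sum_i(t-\gamma_i)^+z_i\lesssim\Gamma$.

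Suppose $q$ is tight. The map $y\mapsto\min\{D(r),y\}$ is subadditive, so we may split $E(t)$ into three classes and bound their contributions to $J$ separately.

*Class 1: $z_i<w_i/2$.* The numbers $w_i/2$ in this class total at most $\sum_{E(t)}(w_i-z_i)\le S(q)$. By (10) and Lemma 3(b), the contribution is at most $192F(q)$.

*Class 2: $z_i\ge w_i/2$ and $\gamma_i\ge t/2$.* Here $(t-\gamma_i)^+\le96\delta_i$. Only levels $r\ge t/2$ contribute, and there $D(r)\le S(q)$. Choose $z_i'\le z_i$ by filling in order of increasing $\gamma_i$, until the total is $S(q)$ or the class is used up. The contribution is at most $\sum_iz_i'(t-\gamma_i)^+\le192F(q)$, again by Lemma 3(b).

*Class 3: $z_i\ge w_i/2$ and $\gamma_i<t/2$.* Suppose this class is non-empty. Let $m$ be its total capacity and $k$ its highest-numbered arm. It suffices to bound $\int_0^t\min\{D(r),m\}\,dr$. The hypothesis gives $s_k(t)\ge w_k/12$. With $\alpha=1/4608$, definition (4) therefore yields
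$$\ell_k(r)\ge2\alpha rw_k\quad\text{for all dyadic }r<t/2. \tag{11}$$
Since $D$ is non-increasing, for any $v,m'>0$ we have
$$Q(\alpha v)\ge m'/e\quad\Longrightarrow\quad\int_0^{4v}\min\{D(r),m'\}\,dr\le\frac{4e}{\alpha}H(\alpha v)\lesssim\Psi. \tag{12}$$
Let $t_1=\min\{t,1/(\alpha w_k)\}$. The arms of the class show that $Q(\alpha t_1)\ge m/e$, so (12) handles the interval $(0,t_1]$. It also shows that $m_1=\min\{D(t_1),m\}$ satisfies $t_1m_1\lesssim\Psi$.

It remains to treat $t_1<t$, where the integrand on $[t_1,t]$ equals $\min\{D(r),m_1\}$. For dyadic $r\in[t_1,t/2)$, (11) gives $M_k(r)\ge S(r)e^{2r/t_1-1}$. Hence
$$Q(\alpha r)\ge M_k(r)e^{-r/t_1}\ge S(r)e^{r/t_1-1}.$$
Let $r_1$ be the largest such $r$ with $S(r)e^{r/t_1}\ge m_1$, or let $r_1=t_1$ if there is none. In both cases $Q(\alpha r_1)\ge m_1/e$, so (12) handles all levels up to $4r_1$.

For $r\in(4r_1,t]$, the dyadic $r'\in[r/4,r/2)$ lies in $(r_1,t/2)$. Thus $D(r)\le S(r')\le m_1e^{-r/(4t_1)}$, and these levels contribute at most $4t_1m_1\lesssim\Psi$. □

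**Proof of Lemma 5.** We drop the subscript $i$ and write $y=nc$. For a reward $X$ and $\eta\ge0$, we have $\mathbb Ee^{-\eta X}\le1-\eta\mu+\eta^2\mu/2$. Hence
$$Z_n=\exp\big(\eta(\rho y-Y(n))-\eta^2\rho y/2\big)$$
is a supermartingale. Let $0\le\Delta<\rho$. If $G(b)>\Delta$, then for some $n$ with $b<y\le w$,
$$\rho y-Y(n)>\Delta y+(\rho-\Delta)b\ge\rho b.$$
At this $n$, the choice $\eta=\Delta/\rho$ gives $\ln Z_n\ge\Delta b/2$, and the choice $\eta=b/w$ gives $\ln Z_n\ge\rho b^2/(2w)$. Applying Theorem 2 to both and taking the geometric mean, we obtain
$$P(G(b)>\Delta)\le\exp\big(-\Delta b/4-\rho b^2/(4w)\big).$$
Since $G(b)\le\rho$, integrating over $\Delta\in[0,\rho)$ proves the lemma. □

**Proof of Lemma 6.** Sums over $r$ in this proof range over dyadic levels with $S(r)>0$.

*Step 1: the loss at one level.* For $\rho_i>r$, define
$$Z_{i,r}=\min\{x_i^*,S(r)\}\;G_i\big(4(r/\rho_i)^{1/4}\sigma_i(r)\big).$$
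This depends only on the rewards of arm $i$. Put $y=\rho_i/r>1$. By Lemma 5, the second factor has expectation at most
$$y\,\delta_i(r)e^{-4\sqrt y\,\ell_i(r)}\le ye^{-2\sqrt y}\,\delta_i(r)e^{-2\ell_i(r)}\le\delta_i(r)e^{-2\ell_i(r)}/y.$$
Lemma 3(c) now gives
$$\mathbb E\sum_{i:\rho_i>v}Z_{i,r}\le\Gamma r/v\qquad(v\ge r). \tag{13}$$

*Step 2: reduction to these losses.* Suppose $a_i>0$ and $\rho_i>\theta$. Arm $i$ never reaches its limit, so its index was at most $\theta$ when an arm of index $\theta$ was selected. At that moment it failed at every $t\in(\theta,\rho_i)$, although $i\in E(t)$. For all such $t$, therefore,
$$b_i(t)<w_i\quad\text{and}\quad G_i(b_i(t))>\rho_i-t.$$
If $b_i(t)=B/\Gamma$ for values of $t$ arbitrarily close to $\theta$, then $\rho_i-\theta\le G_i(B/\Gamma)$. By Lemma 5, such arms contribute at most $\sum_ix_i^*\,\mathbb EG_i(B/\Gamma)\le4\Gamma$ in expectation.

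For each remaining arm, $b_i(t)=s_i(t)$ for all $t$ slightly above $\theta$. This forces $\theta>0$, as $s_i(t)\to\infty$ when $t\to0$. For these $t$, the minimum in (4) ranges over $r\le\theta/2$, and $a_i\le\min\{x_i^*,S(r)\}$ by (6). Using $t<\rho_i$ and letting $t\downarrow\theta$, we obtain
$$s_i(\rho_i)<w_i\quad\text{and}\quad a_i(\rho_i-\theta)\le\sum_{r\le\theta/2}Z_{i,r}. \tag{14}$$

Summing (13) over all levels would lose a factor equal to their number. To avoid this, we locate $\theta$ with a deterministic level. For dyadic $t$, put
$$x_i^t=\begin{cases}w_i&\text{if }\rho_i>t,\\ \min\{w_i,3b_i(t)\}&\text{if }\rho_i\le t\text{ and }i\in E(t),\\0&\text{otherwise.}\end{cases}$$
Let $\tau$ be the largest dyadic level such that $\tau B\le\Gamma$ or $\sum_ix_i^\tau>B$. It exists because $E(t)$ is empty for large $t$. Put $\tau'=\tau/6^4$.

*Step 3: remaining arms with $\rho_i\le\tau'$.* By (14), these lie in the deterministic set
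$$K=\{i:0<\rho_i\le\tau',\ s_i(\rho_i)<w_i\}.$$
They contribute at most $\sum_Kx_i^*\rho_i$, which is at most $\Gamma$ if $\tau B\le\Gamma$.

Otherwise $\sum_ix_i^\tau>B$, and so $S(\tau)>0$. For $i\in K$ we have
$$x_i^\tau\le3s_i(\tau)\le3(\rho_i/\tau)^{1/4}s_i(\rho_i)\le w_i/2.$$
Hence, for every real $y\in(0,\tau]$,
$$\sum_{i\in K:\rho_i>y}x_i^*\le2\sum_{i\in E(y)}(w_i-x_i^\tau)\le2S(y).$$
Let $X=\sum_{i:\rho_i\le\tau}x_i^\tau$. The left-hand side is also at most $(B-\sum_{i:\rho_i>\tau}w_i)^+\le\min\{B,X\}$. Integrating over $y$ gives
$$\sum_Kx_i^*\rho_i\le2\int_0^\tau\min\{D(y),X\}\,dy\lesssim\Psi.$$
The last step is Lemma 4 for $z=x^\tau$, with $\gamma_i=0$ if $\rho_i\le\tau$ and $\gamma_i=2\tau$ otherwise.

*Step 4: remaining arms with $\rho_i>\tau'$.* By (14), these contribute at most
$$\sum_r\mathbf 1\{\theta\ge2r\}\sum_{i:\rho_i>\max\{r,\tau'\}}Z_{i,r}. \tag{15}$$
By (13), the terms with $r\le\tau$ have total expectation at most $2\Gamma\tau/\tau'\lesssim\Gamma$.

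Now fix a term with $r\ge v:=2\tau$. By the choice of $\tau$, we have $vB>\Gamma$ and $\sum_ix_i^v\le B$. Let
$$I=\{i\in E(v):\rho_i\le v,\ 3b_i(v)<w_i\}.$$
On $E(v)\setminus I$ we have $x_i^v=w_i$. Since $S(v)\ge S(r)>0$, the set $I$ is non-empty.

For $i\in I$, let $n_i$ be the first pull count at which arm $i$ fails at level $2r$, capped at $L_i$. This is a stopping time for that arm's rewards. By (5),
$$c_in_i\le2b_i(v)+Y_i(n_i)/(2r). \tag{16}$$
Wald's identity gives $\mathbb EY_i(n_i)\le v\,\mathbb E[c_in_i]$. Together with (16) and $r\ge v$, this yields $\mathbb E[c_in_i]\le4b_i(v)$, and so $\mathbb EY_i(n_i)\le4vb_i(v)$.

If $\theta\ge2r$, then $x_i\le c_in_i$ on $I$, and
$$\sum_Ix_i\ge B-w(E(v)\setminus I)\ge3\sum_Ib_i(v).$$
By (16), the event $\Omega_r=\{\sum_IY_i(n_i)\ge2r\sum_Ib_i(v)\}$ then occurs. Markov's inequality gives $P(\Omega_r)\le2v/r$.

The event $\Omega_r$ depends only on arms of density at most $v$, so it is independent of the variables $Z_{i,r}$ in (15). By (13), the terms with $r\ge v$ have total expectation at most $\sum_{r\ge v}2v\Gamma/r\le4\Gamma$. □

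**Proof of Theorem 1.** The unspent budget included in $x$ is worth at most one unit of reward. By (1), the regret is therefore at most
$$1+\mathbb E\Big[\sum_ia_i\rho_i-\sum_io_i\rho_i\Big].$$
Let $\hat\rho_i=Y_i/x_i$, with $\hat\rho_i=0$ if $x_i=0$. We first show that
$$\mathbb E\sum_io_i(\hat\rho_i-\rho_i)\le2\Gamma. \tag{17}$$
If $x_i^*=w_i$, then $o_i=0$. If $x_i^*=0$, the term equals $Y_i-\rho_ix_i$, whose mean is non-positive by Wald's identity.

This leaves at most one partly filled arm $f$, and we may assume $\lambda:=\rho_f>0$. Its term is at most $(1-x_f^*/w_f)W$, where $W=\max_{0\le n\le L_f}(Y_f(n)-n\mu_f)$. We have $W\le Y_f(L_f)$, and each reward has variance at most $\mu_f$. With Doob's $L^2$ inequality, this gives $\mathbb EW\le2\varphi(\lambda w_f)$. As $x^*$ vanishes outside $E(\lambda)$, we also have $w_f-x_f^*\le u_f(\lambda)$. The mean of the term is thus at most
$$2u_f(\lambda)\min\{\lambda,\sqrt{\lambda/w_f}\}\le2F(\lambda),$$
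by taking $p_f=1$ and all other $p_i=0$ in (2). This proves (17).

Next,
$$\sum_ia_i\rho_i-\sum_io_i\hat\rho_i\le\sum_ia_i(\rho_i-\theta)^++\int_0^\theta\Big(\sum_{i:\rho_i>r}a_i-\sum_{i:\hat\rho_i>r}o_i\Big)dr.$$
Lemma 6 bounds the expectation of the first term. The integrand is at most $D(r)$, by (6) and $\sum_ia_i\le B$. It is also at most $\sum_{i:\hat\rho_i\le r}x_i$, because $\sum_ia_i=\sum_io_i$.

If $\theta B<\Gamma$, the integral is at most $\Gamma$. Otherwise, (5) and (6) give $(\theta-\hat\rho_i)x_i\le2\theta b_i(\theta)$. Lemma 4 is deterministic, so it applies to each outcome with $t=\theta$, $z=x$ and $\gamma=\hat\rho$. The integral is thus $\lesssim\Psi$. Combining this with (17) completes the proof. □

The guarantee in [14] is stated with a confidence level $\beta$. The gap between $V$ and the total mean reward of the pulls made is non-negative. By Markov's inequality, for bounded grace it is $\lesssim\Psi/(1-\beta)$ with probability at least $\beta$.

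### 5.2. A Matching Lower Bound

Fix the budget, costs and limits, and any algorithm, possibly randomised. Let $\bar R$ be the supremum of its regret over Bernoulli reward distributions.

**Theorem 7.** *We have $\Psi\lesssim1+\bar R$. Consequently, $1+R^*\asymp\Psi$ for all budgets, costs and limits.*

We treat the two parts of $\Psi$ separately.

**Lemma 8.** *For all $t$, $F(t)\le6144(1+\bar R)$.*

**Lemma 9.** *If $S(t)<B$, then $H(t)\le192(1+\bar R)$.*

In this subsection, $x_i$ is the amount that the algorithm actually pays to arm $i$, and $y_i=w_i-x_i$. Put $\Lambda=V-\sum_i\rho_ix_i\ge0$. By (1), $\mathbb E\Lambda\le1+\bar R$ under any prior on Bernoulli instances.

Both proofs use a partition of $E(t)$ into three sets, each of capacity at most $m=\max\{B,S(t)\}$. Since $w(E(t))\le2m$ and every $w_i\le m$, we may take a maximal initial segment of capacity at most $m$, the next arm, and the rest.

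**Proof of Lemma 8.** Assume $S(t)>0$, and omit the argument $t$. Let $p$ attain (2), and put $g_i=\min\{t,\sqrt{th_t(p_i)/w_i}\}$ for $p_i>0$. Split each of the three sets according to whether $u_i\le D/2$, and drop the arms with $p_i=0$. One of the six resulting sets, $I$, satisfies $\sum_Ip_iu_ig_i\ge F/6$.

*The prior.* Give density 0 to arms outside $E(t)$, and density $t/2$ to arms in $E(t)\setminus I$. Let $\Delta_i=g_i/32$. Each $i\in I$ is either *high*, with density $t/2+\Delta_i$, or *low*, with density $t/2-\Delta_i$. Independently, each is *special* with probability $p_i/4$. Special means high if $t$ is ample, and low if $t$ is tight. Define
$$\Lambda_i=\begin{cases}\Delta_iy_i&\text{if $i$ is high},\\ \Delta_i(u_i-y_i)^+&\text{if $i$ is low}.\end{cases}$$
Call the labels *admissible* if the $u_i$ of the special arms total at most $D$. We claim that admissible labels satisfy
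$$\Lambda\ge\sum_{i\in I}\Lambda_i. \tag{18}$$

By admissibility and $w(I)\le\max\{B,S\}$, the high arms have total capacity at most $B$. If the low arms have total capacity at most $S$, then $V=tB/2+\sum_{\rm high}\Delta_iw_i$. Hence $\Lambda\ge\sum_{\rm high}\Delta_iy_i+\sum_{\rm low}\Delta_ix_i$, which implies (18).

The only other possibility is that $t$ is tight and there is exactly one low arm $k$, with $w_k>S$. Compare $x$ with the allocation that fills $E(t)$ except for an amount $S$ of arm $k$. Since $\sum_{E(t)}y_j\ge S$,
$$\Lambda\ge\sum_{j\in E(t)\setminus\{k\}}(\rho_j-\rho_k)y_j\ge\sum_{\rm high}\Delta_jy_j+\Delta_k(S-y_k)^+.$$
This is again (18).

*One arm.* Fix $i\in I$ and all the other labels. Let $P'$ and $P$ be the laws of the run when $i$ is and is not special. Both means of arm $i$ lie in $[c_it/4,3/4]$, and Bernoulli divergences satisfy $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. So the divergence per pull, in either direction, is at most $c_ih_t(p_i)/(16w_i)$. The divergence between the two laws is the divergence per pull times the expected number of pulls of $i$ under the first law [8].

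Let $\Omega=\{y_i\le u_i/2\}$. Then $\Lambda_i\ge\Delta_iu_i/2$ on $\Omega$ if $i$ is low, and on $\Omega^c$ if $i$ is high. We show that
$$(1-p_i/4)\,\mathbb E_P\Lambda_i+(p_i/4)\,\mathbb E_{P'}\Lambda_i\ge p_iu_i\Delta_i/16. \tag{19}$$

Suppose $t$ is ample, so that $u_i=w_i$ and $\Lambda_i=\Delta_ix_i$ under $P$. If $\mathbb E_Px_i\ge p_iw_i/8$, the first term suffices. Otherwise $P(\Omega)\le1/4$ and $\mathrm{KL}(P\|P')\le1/128$. Pinsker's inequality then gives $P'(\Omega^c)\ge1/2$, and the second term suffices.

Suppose $t$ is tight. If $P'(\Omega)\ge1/2$, the second term suffices. Otherwise, data processing gives
$$\tfrac12\ln\frac1{P(\Omega^c)}-\ln2\le\mathrm{KL}(P'\|P)\le\frac{\ln(e/p_i)}{16}.$$
Hence $P(\Omega^c)\ge\frac14(p_i/e)^{1/8}\ge p_i/5$, and the first term suffices.

*Summation.* By Markov's inequality, with probability at least $1/2$ the special arms $j\ne i$ have $\sum_ju_j\le D/2$. On this event, either label of $i$ is admissible. This is immediate if all arms of $I$ have $u_j\le D/2$. If instead all have $u_j>D/2$, then no other arm is special. Thus (18) and (19) give
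$$\mathbb E\Lambda\ge\sum_Ip_iu_i\Delta_i/32\ge F/6144.\qquad\square$$

**Proof of Lemma 9.** Write $Q=Q(t)$. As $H(t)\le tQ$, we may assume $tQ\ge48$. Choose $I\subseteq E(t)$ with $w(I)\le B$ and $\sum_Iw_ie^{-tw_i}\ge Q/3$.

Independently, make each $i\in I$ *dead*, with density 0, with probability $q_i=\frac12e^{-tw_i/2}$. Otherwise it is *live*, with density $t/4$. Give each arm outside $I$ density $\min\{t,1/c_i\}/8$. Let $Z$ be the total dead capacity, and let $y_{\rm live}$ and $y_{\rm dead}$ be the unspent capacities of the two kinds.

The probability that arm $i\in I$ is live and has all $L_i$ rewards equal to zero is at least $\frac12(1-tc_i/4)^{L_i}\ge q_i$. So, conditionally on all rewards, it is at least as likely to be live as dead. The run depends on the labels only through the rewards, and hence $\mathbb Ey_{\rm live}\ge\mathbb Ey_{\rm dead}$.

Now write
$$\Lambda=\int_0^\infty\Big(\min\Big\{B,\sum_{i:\rho_i\ge s}w_i\Big\}-\sum_{i:\rho_i\ge s}x_i\Big)ds.$$
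The integrand is non-negative, and it equals $y_{\rm live}$ for $s\in(t/8,t/4]$. For $s=r/8$ with $0<r\le t$, the sums range over the arms of $E(r)$ that are not dead. If $S(r)>0$, the integrand is then at least
$$\min\{B,B+S(r)-Z\}-(B-Z+y_{\rm dead})=\min\{Z,S(r)\}-y_{\rm dead}.$$
The final expression is trivially a lower bound when $S(r)=0$ as well. Taking expectations,
$$\mathbb E\Lambda\ge\frac18\,\mathbb E\int_0^t\min\{Z,S(r)\}\,dr.$$

Let $Z'=\sum_{i\text{ dead}}w_ie^{-tw_i/2}\le Z$. This is a sum of independent variables in $[0,1/t]$, with mean $\nu\ge Q/6\ge8/t$ and variance at most $\nu/t$. Chebyshev's inequality gives $P(Z\ge Q/12)\ge1/2$. Therefore $\mathbb E\Lambda\ge H(t)/192$. □

**Proof of Theorem 7.** Lemma 8 bounds $F$ at all levels, and Lemma 9 bounds $H$ at levels that are not ample. At an ample level, $H(t)=t\min\{B,Q(t)\}\le1+2F(t)$ by Lemma 3(d). Hence $\Psi\lesssim1+\bar R$. Theorem 1 and $\Psi\ge1$ give the reverse inequality for $R^*$. □

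## 6. Evaluation on Example Markets

We now evaluate $\Psi$ analytically, starting with a bound that can be compared directly with the $O(B^{2/3})$ of [14].

**Corollary 10.** *For any task limits, the regret of bounded grace is $\lesssim\sqrt{NB/c_{(2)}}$, where $c_{(2)}$ is the second lowest cost.*

**Proof.** Since $h_t(p)\le1/p$, we have $F(t)\le\sqrt{NtB}$ by Cauchy–Schwarz. Also $H(t)\le\min\{tB,|E(t)|\}\le\sqrt{NtB}$. For $t>1/c_{(2)}$ we have $|E(t)|\le1$, so $F(t)=0$ and $H(t)\le1$. The additive constants are absorbed because $c_{(2)}\le B$. □

With equal costs, the effect of the limits has a closed form.

**Corollary 11.** *Let all costs be 1, let $L_1\le\dots\le L_N\le B$, and let $S=\sum_iL_i-B>0$.*

*(a) If $S\ge B$, choose $\kappa$ with $\sum_i\min\{L_i,\kappa\}=B$. Then*
$$1+R^*\asymp1+\sum_i\varphi(\min\{L_i,\kappa\}).$$

*(b) If $S<B$, let $M_i=\sum_{j\le i}\min\{L_j,S\}$. Then*
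$$1+R^*\asymp1+\sum_{i:M_i<S}\sqrt{L_i}+S\max_{k:M_k\ge S}\min\Big\{1,\sqrt{\frac{\ln(eM_k/S)}{L_k}}\Big\}.$$

**Proof.** The function $D$ is constant on $(0,1]$, and $E(t)$ is empty for $t>1$. Lemma 3(d) therefore gives $\Psi\asymp1+F(1)$. Part (a) follows from (7) and the concavity of $\varphi$.

In (b), the lower bound on $F(1)$ is (8). For the upper bound, take any feasible $p$. Raise $p_i$ to 1 on $I_0$, and raise every other $p_k$ to $\max\{p_k,(S/M_k)^2\}$. No summand of (2) decreases. Outside $I_0$ we now have $\ln(e/p_k)\le2\ell_k(1)$, and $\sum_kp_ku_k\le3S$ by (9). This gives the stated bound. □

Three examples illustrate these rates.

1. **Mostly short-term workers.** Take unit costs, two workers with limit $B$, and $N-2$ workers with limit $L\le B/N$. Then $1+R^*\asymp\sqrt B+N\sqrt L$. When $B\ge N^2L$, this is smaller than $\sqrt{NB}$ by a factor of order $\sqrt N$.

2. **A budget that buys almost everything.** Take $N\ge3$ unit-cost workers with limit $L\ge\ln(eN)$, and let $B=(N-1)L$. Then $1+R^*\asymp\sqrt{L\ln N}$, whereas $\sqrt{NB}\asymp N\sqrt L$.

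3. **Many cost scales.** Let $B=2^{k+1}$ with $k\ge2$, and let all limits be 1. Take $B$ workers of cost 1 and one worker of each cost $2,4,\dots,2^k$. Then $F(t)\le tS(t)\le2$ at every level. However, each interval $(2^{-j-1},2^{-j}]$ with $1\le j<k$ contributes at least $1/2$ to $H(1)$, while $H(t)\le\int_0^1S(r)\,dr=k$ for all $t$. Hence $1+R^*\asymp\ln B$, and the term $H$ cannot be dropped from $\Psi$.

## 7. Conclusions and Future Work

We determined the minimax regret of the bounded MAB for every budget, cost vector and vector of task limits, up to a universal factor and one unit of reward. A single index algorithm attains this rate using only quantities known to the employer. The rate replaces the $O(B^{2/3})$ guarantee of [14], and it quantifies how much the task limits reduce the cost of learning.

Our constants are large and have not been optimised, and we have not tested the algorithm on market data. Our guarantee also concerns the worst case over reward distributions, so it complements the logarithmic bounds known for fixed instances. Whether one algorithm can attain both $O(\Psi)$ and those logarithmic bounds is left open.
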